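# Online Directional Regression with Two Moments and Growing Dimension: A Necessary and Sufficient Condition and the Exact Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a sharp large-sample theory for the online directional regression estimator of Kim, Park and Kim. Their main theorem establishes root-$n$ recovery of the central subspace in fixed dimension, assuming 64 moments and distinct signal eigenvalues. We show that the same estimator is root-$n$ consistent and asymptotically normal with two moments and with repeated eigenvalues allowed. We then let the dimension be any $p=o(n)$, with uniformly square-integrable one-dimensional marginals. The estimated predictors are consistent for every regression if and only if a time-averaged sample covariance is consistent in operator norm. The squared error is then an explicit constant times $p/n$, and the constant does not depend on the distribution of the irrelevant predictors. For averaging without burn-in, this last statement also uses a logarithmic rate of covariance convergence. Such averaging at least doubles the squared error of the current kernel and raises the required sample size from order $p$ to order $p\log p$. For Gaussian predictors we determine the exact constant of this transition.

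## 1 Introduction

**Preliminaries.** Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by $d$ linear combinations $B_\star^\top X$ such that
$$Y\perp\!\!\!\perp X\mid B_\star^\top X.$$
Sliced inverse regression (SIR) estimates the span of $B_\star$ from slice means [12]. Directional regression (DR) adds slice second moments and thereby detects symmetric dependence [11]. Online directional regression (ODR) [6] updates a DR kernel recursively, averages it over time, and takes the leading generalized eigenspace of the average.

**Related work.** Theorem 1 of [6] gives the root-$n$ rate for the ODR kernel and eigenspace when $p$ is fixed, $E\|X\|^{64}<\infty$, and the signal eigenvalues are distinct. That paper, which builds on online SIR [1], leaves growing dimension open. The usual fixed-dimensional theory of batch DR expands the whole kernel and therefore uses fourth moments. With a growing number $p$ of inputs, the DR stage in [15, Theorem 2.4] contributes an error bound of order $p/\sqrt n$. Jin and Luo [5] reach higher dimensions with a different estimator under sparsity.

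For SIR, consistency holds exactly when $p/n\to0$ under the conditions of [14]. The minimax squared error over the Gaussian classes of [13] has order $p/n$ when $d$ and the signal strength are fixed. Spectral estimators for Gaussian multi-index models with $n$ proportional to $p$ are studied in [8, 9].

**Challenges.** With two moments, the sample covariance can converge arbitrarily slowly, so a perturbation bound for the whole kernel gives no rate. The time average also contains kernels built from fewer than $p$ observations. These are far from their limit, and they can determine the leading eigenspace.

**Our contribution.** We analyze the estimator of [6] as defined there, including both ridge terms. First, we bound every running kernel by its own covariance matrix, which removes the need for moments of inverses. Second, we show that to first order only the block between relevant and irrelevant predictors moves the eigenspace. The standard DR conditions give this block a finite variance under two moments. Third, we prove a converse by comparing two independent parts of the sample. The proofs use the small-ball method of Koltchinskii and Mendelson [7] and classical symmetrization [10].

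**Main Theoretical Results.** Theorem 1 strengthens the main theorem of [6] in fixed dimension. Theorem 2 characterizes consistency in growing dimension, and Theorem 3 gives the exact first-order error. Corollary 4 and Theorem 5 identify the cost of averaging from the first observation. Theorems 1–3 also cover the unaveraged kernel, which is a batch DR estimator.

## 2 The Online Directional Regression Estimator

### 2.1 The Online Kernel

**Population kernel.** Let $\mu=EX$ and $\Sigma=\operatorname{Cov}(X)$. Partition the response range into slices $I_1,\dots,I_H$, and put $\delta_h=\mathbf 1\{Y\in I_h\}$ and $p_h=E\delta_h$. Define
$$A_h=E\{\delta_h(X-\mu)\},\qquad B_h=E\{(\delta_h-p_h)(X-\mu)(X-\mu)^\top\},\qquad T_\star=\sum_hA_hA_h^\top.$$
The target kernel is
$$K^\star=2\sum_hB_h\Sigma^{-1}B_h+2T_\star\Sigma^{-1}T_\star+2\operatorname{tr}(\Sigma^{-1}T_\star)T_\star.$$

**Running estimator.** Let $\hat p_h,\hat\mu,\hat\Sigma,\hat A_h,\hat{\mathcal B}_h,T$ be the empirical versions of $p_h,\mu,\Sigma,A_h,B_h,T_\star$ at time $t$. We display the index $t$ only when needed. Regress $\delta_{ih}$ and $\delta_{ih}X_i^\top$ on $(1,X_i^\top)$, $i\le t$, with ridge penalty $\lambda>0$ on all coefficients. Call the slope blocks $\tilde A_h$ and $\hat Q_h$, and set
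$$\tilde{\mathcal B}_h=\hat Q_h-\tilde A_h\hat\mu^\top-\hat p_hI,\qquad \tilde T=\sum_h\tilde A_h\hat A_h^\top.$$
With $\operatorname{Sym}(F)=(F+F^\top)/2$, the kernel of [6] is
$$\hat K_t=2\operatorname{Sym}\Big(\sum_h\hat{\mathcal B}_h\tilde{\mathcal B}_h\Big)+2\operatorname{Sym}(T\tilde T)+2\operatorname{tr}(\tilde T)T.$$

### 2.2 Averaging and the Exact Eigenspace

**Time averages.** Fix a burn-in fraction $a\in[0,1]$. At horizon $n$, put $t_0=\max\{1,\lfloor an\rfloor\}$ and
$$\langle F\rangle=\frac1n\sum_{t=1}^nF_{t\vee t_0},\qquad D_n=\langle\hat K\rangle,\qquad S_n=\hat\Sigma_n+\frac{\rho_0}nI,\quad\rho_0>0.$$
Theorem 1 of [6] concerns $a=0$. The initialization in its experiments corresponds to $a=0.4$, and $a=1$ gives the current kernel. Averaging running means gives $\langle t^{-1}\sum_{i\le t}x_i\rangle=n^{-1}\sum_iw_ix_i$, where
$$w_i=\sum_{t\le n:\ t\vee t_0\ge i}\frac1{t\vee t_0}.$$

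**Subspace error.** Let $\hat B_n$ contain the leading $d$ generalized eigenvectors of $(D_n,S_n)$. Write $P(B)$ for the orthogonal projector onto $\operatorname{span}(B)$, and $\|\cdot\|$ for the operator or Euclidean norm. Define
$$\Delta_n=\|P(\hat B_n)-P(B_\star)\|,\qquad \Delta_n^S=\|P(S_n^{1/2}\hat B_n)-P(S_n^{1/2}B_\star)\|.$$
The first distance is the one used in [6]. Apart from the ridge, $1-(\Delta_n^S)^2$ is the smallest squared sample canonical correlation between $\hat B_n^\top X$ and $B_\star^\top X$. The two distances are comparable when $S_n$ has bounded condition number.

## 3 Large-Sample Theory in Fixed and Growing Dimension

**Overview.** This section states the results. Appendix A contains all proofs.

**Notation and assumptions.** Normalize $B_\star$ and complete it to a square matrix $L=(B_\star,B_\perp)$ with $L^\top\Sigma L=I$. Write
$$Z=L^\top(X-\mu)=\binom{\xi}{\eta},\qquad \xi\in\mathbb R^d,\quad\eta\in\mathbb R^m,\quad m=p-d\ge1.$$
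We call $\xi$ the signal and $\eta$ the nuisance.

- **(A1)** The observations are i.i.d., $E\|X\|^2<\infty$, and $\Sigma\succ0$. The $H\ge2$ slices are fixed and have positive probabilities.
- **(A2)** $Y\perp\!\!\!\perp X\mid\xi$, $E(\eta\mid\xi)=0$, $E(\eta\eta^\top\mid\xi)=I_m$, and $K^\star$ has rank $d$.
- **(A3)** The distribution may depend on $n$, with $p=o(n)$, while $d,H,\lambda,\rho_0$ and the law of $(\xi,Y)$ stay fixed. The norms $\|\mu\|,\|\Sigma\|,\|\Sigma^{-1}\|$ are bounded. The variables $(u^\top\eta)^2$, over all $n$ and unit vectors $u$, are uniformly integrable.

Condition (A2) consists of the usual linearity, constant variance and exhaustiveness conditions of DR [11], which [6] adopts. There $\operatorname{span}(B_\star)$ is the central subspace. We do not use its minimality. Any fixed distribution satisfying (A1)–(A2) also satisfies (A3).

Put $\alpha_h=E(\delta_h\xi)$, $\beta_h=E\{\delta_h(\xi\xi^\top-I_d)\}$ and $\tau=\sum_h\alpha_h\alpha_h^\top$. Under (A2),
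$$L^\top K^\star L=\operatorname{diag}(\Lambda,0),\qquad\Lambda=2\sum_h\beta_h^2+2\tau^2+2\operatorname{tr}(\tau)\tau\succ0.$$
The limiting error is expressed through
$$\varphi=2\sum_h\beta_h\{(\delta_h-p_h)\xi-\alpha_h\}+2\{\tau+\operatorname{tr}(\tau)I_d\}\sum_h\alpha_h(\delta_h-p_h),$$
$$\psi=\Lambda^{-1}\varphi-\xi,\qquad\Omega=E(\psi\psi^\top),\qquad\Gamma_a=(2-a)\Omega+(1-a)I_d.$$
These quantities depend only on $(\xi,Y)$, and $\Omega$ is finite under (A1).

Define $\Theta_n\in\mathbb R^{m\times d}$ by $\operatorname{span}(\hat B_n)=\operatorname{span}(B_\star+B_\perp\Theta_n)$. It exists with probability tending to one whenever $\Delta_n\to_p0$. Its singular values are the tangents of the principal angles in the $\Sigma$ metric.

**Kernel and exact eigenspace.**

**Theorem 1 (Two moments suffice).** *Fix the distribution of $(X,Y)$ and $a\in[0,1]$.*

*(i) Under (A1), $\hat K_n\to K^\star$ and $D_n\to K^\star$ almost surely. If $E\|X\|^4<\infty$, both errors are $O_p(n^{-1/2})$.*

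*(ii) Under (A1)–(A2), with no further moment condition, $\Delta_n\to0$ almost surely, $\Delta_n=O_p(n^{-1/2})$, and*
$$\sqrt n\operatorname{vec}(\Theta_n)\rightsquigarrow N(0,\Gamma_a\otimes I_m).$$

Every conclusion of [6, Theorem 1] thus holds with four moments and without distinct eigenvalues. Its eigenspace conclusions need only the two moments that define $\Sigma$.

**Consistency in growing dimension.** Let $G_t=\sum_{i\le t}\eta_i\eta_i^\top$. Consider the condition
$$\big\|\langle G_t/t\rangle-I_m\big\|=\Big\|\frac1n\sum_{i=1}^nw_i\eta_i\eta_i^\top-I_m\Big\|\to_p0.\tag{C$_a$}$$

**Theorem 2 (Necessary and sufficient condition).** *Fix $a\in[0,1]$. Let $\Pi_n$ be laws on $\mathbb R^m$, $m=o(n)$, with mean zero, identity covariance, and uniformly square-integrable one-dimensional marginals. Call a sequence of models admissible if it satisfies (A1)–(A3) and $\eta\sim\Pi_n$. The following are equivalent.*

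*(i) Condition $(\mathrm C_a)$ holds.*

*(ii) For every admissible sequence, $\|D_n-K^\star\|$, $\|S_n-\Sigma\|$ and $\Delta_n$ tend to zero in probability.*

*(iii) For every admissible sequence, $\Delta_n^S\to_p0$.*

*For $a>0$, they are also equivalent to $(\mathrm C_1)$, that is, to $\|G_n/n-I_m\|\to_p0$.*

**Rate and exact error.** Put
$$e_n=\frac1n\max_{t\le n}\|G_t-tI_m\|,\qquad\ell_n=1+\log\min\{p,n/p\}.$$
Condition $(\mathrm C_a)$ implies $e_n\to_p0$ by Lemma 9. The extra hypothesis in the next theorem is therefore automatic for bounded $p$.

**Theorem 3 (Universal first-order error).** *Assume (A1)–(A3) and $(\mathrm C_a)$. If $a=0$, assume also that $\ell_n^2e_n\to_p0$. Then, in Frobenius norm,*
$$\Theta_n=\frac1n\sum_{i=1}^n\eta_i\{w_i\psi_i+(w_i-1)\xi_i\}^\top+o_p\big(\sqrt{p/n}\big).\tag{1}$$
*In particular $\Delta_n=O_p(\sqrt{p/n})$. If $p\to\infty$, then*
$$\frac np\,\Theta_n^\top\Theta_n\to_p\Gamma_a.$$

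The factor $2-a$ in $\Gamma_a$ is the familiar cost of averaging running means. The additional term $(1-a)I_d$ appears because the kernel is averaged and the metric is not. Thus $\Gamma_0=2\Gamma_1+I_d$.

**Required sample size.** The strong regularity condition of Srivastava and Vershynin [16] requires constants $C,c>0$ such that, for every orthogonal projector $P$,
$$\mathbb P(\|P\eta\|^2>x)\le Cx^{-1-c}\qquad\text{whenever }x>C\operatorname{rank}(P).\tag{SR}$$
It holds for isotropic log-concave laws and for independent standardized coordinates with bounded moments of some order above four [16].

**Corollary 4.** *Assume (A1)–(A3).*

*(i) For any nuisance law, $(\mathrm C_0)$ implies $p\log p=o(n)$.*

*(ii) Suppose (SR) holds with constants independent of $n$. Then the hypotheses of Theorem 3 hold for every $a>0$. For $a=0$ they hold if and only if $p\log p=o(n)$.*

With a Gaussian nuisance, the failure at $a=0$ has a sharp location for each individual regression.

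**Theorem 5 (Sharp threshold without burn-in).** *Assume (A1)–(A3), let $a=0$, and let $\eta\sim N(0,I_m)$ be independent of $(\xi,Y)$. Suppose $n/(p\log p)\to\omega\in(0,\infty)$, and define*
$$\kappa=1-2\min_hp_h+\sum_hp_h^2,\qquad\omega_\star=\frac{2\kappa}{\lambda_{\min}(\Lambda)}.$$
*If $\omega>\omega_\star$, then $\Delta_n\to_p0$ and $\Delta_n^S\to_p0$. If $\omega<\omega_\star$, then $\Delta_n^S\to_p1$, and $\Delta_n$ stays bounded away from zero with probability tending to one.*

Below the threshold, the first observations of the stream create spurious leading eigenvectors. A related effect, caused by large responses, motivates truncated spectral initialization in phase retrieval [2].

## 4 Explicit Examples

**The cost of averaging.** Let $Y=\xi\sim N(0,1)$, with two slices split at zero. Then $\beta_h=0$, $\tau=1/\pi$, $\Lambda=4/\pi^2$, and $\psi=\sqrt{\pi/2}\operatorname{sign}(\xi)-\xi$. Hence $\Omega=\pi/2-1$. For an independent Gaussian nuisance, the theorems give the following values.

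| Burn-in fraction $a$ | Error constant $\Gamma_a$ | Consistency as $p\to\infty$ |
|---|---|---|
| $1$ | $\pi/2-1\approx0.57$ | whenever $p=o(n)$ |
| $0.4$ | $0.8\pi-1\approx1.51$ | whenever $p=o(n)$ |
| $0$ | $\pi-1\approx2.14$, for $p\log p=o(n)$ | threshold at $n=(\pi^2/4)\,p\log p$ |

**Light marginal tails do not suffice.** Following the example of Aubrun described in [16, Section 1.8], let $\eta$ be a standard normal scalar times an independent uniform vector on the sphere of radius $\sqrt m$. Its marginals have exponential tails. However, $\|G_n\|\ge\max_i\|\eta_i\|^2=(2+o_p(1))m\log n$. If $n\sim p\sqrt{\log p}$, condition $(\mathrm C_1)$ fails although $p=o(n)$. By Theorem 2, even the current kernel then gives $\Delta_n^S\not\to_p0$ for some regression.

## 5 Discussion

**Conclusion and future work.** For $p=o(n)$, ODR recovers every admissible regression exactly when the corresponding covariance estimate is consistent. The theory favors a burn-in proportional to the stream length, and $\Gamma_a$ is smallest for the current kernel.

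Two questions remain open. We do not know whether the hypothesis $\ell_n^2e_n\to_p0$ can be removed when $a=0$. We also prove necessity for $\Delta_n^S$, which gives necessity for $\Delta_n$ when $\|S_n\|=O_p(1)$, but we do not settle the remaining case. All results concern the exact eigenspace. The recursive trackers and the dimension selector of [6] are not analyzed here.

## A Detailed Theory and Proofs

### A.1 Conventions and standard tools

Constants $C,c>0$ do not depend on $n$, $t$ or $\varepsilon$. For $F\succeq0$, write $|v|_F^2=v^\top Fv$. The Frobenius norm is $\|\cdot\|_{\mathrm F}$. An overline denotes a mean over $i\le t$. By (A2), conditionally on all $(\xi_i,Y_i)$, the vectors $\eta_i$ are independent with mean zero and identity covariance.

The weights $w_i$ are nonincreasing, have average one, and are at most $1+\log n$. They satisfy $w_i\ge1/2$ for $i\le\lceil n/2\rceil$ and $w_i\le2$ for $i>n/2$. They are bounded when $a>0$. Finally,
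$$\frac1n\sum_iw_i^2=\frac1n\sum_{s,t\le n}\frac1{s\vee t\vee t_0}=\frac1n\Big(t_0+\sum_{t_0<t\le n}\frac{2t-1}t\Big)\to2-a.\tag{2}$$

We use three standard facts.

- **Weak law.** Let $x_i$ be i.i.d. from a uniformly integrable family. Let $c_i$ be deterministic, with $n^{-1}\sum|c_i|\le C$ and $\max|c_i|\le C\log^2n$. Then $n^{-1}\sum c_i(x_i-Ex_i)\to0$ in $L^1$, uniformly over the family and the coefficients. Indeed, truncation at $M$ bounds its mean absolute value by $CMn^{-1/2}\log n+CE(|x_1|;|x_1|>M)$.
- **Contraction and Lévy inequalities** [10, Theorem 4.4 and Proposition 2.3]. Let $V_i$ be independent symmetric random vectors in a normed space, and let $|c_i|\le1$. Then both $\mathbb P(\|\sum c_iV_i\|>x)$ and $\mathbb P(\max_t\|\sum_{i\le t}V_i\|>x)$ are at most $2\mathbb P(\|\sum V_i\|>x)$.
- **Hardy's inequality** [4, Theorem 326]. For real $x_i$, we have $\sum_{t\le k}(t^{-1}\sum_{i\le t}|x_i|)^2\le4\sum_{i\le k}x_i^2$.

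### A.2 A deterministic bound for the running kernel

At time $t$, define
$$\theta=\frac\lambda{t+\lambda},\qquad R=\theta\hat\mu\hat\mu^\top+\frac\lambda tI,\qquad J=\hat\Sigma+R,\qquad R^+=R+\theta T,\qquad s=\operatorname{tr}(J^{-1}T).$$
For $h\le H$, put $F_h=\hat{\mathcal B}_h$ and $N_h=\theta\hat\mu\hat A_h^\top-\hat p_hR$. Put $F_{H+1}=T$ and $N_{H+1}=\theta\hat\mu\sum_h\hat p_h\hat A_h^\top$. Let
$$K^\circ=2\sum_{k=1}^{H+1}F_kJ^{-1}F_k+2sT\succeq0.$$

**Lemma 6.** *For every sample and every $t\ge1$,*
$$\hat K=K^\circ+2\sum_k\operatorname{Sym}(F_kJ^{-1}N_k)+2\operatorname{tr}(J^{-1}N_{H+1})T.\tag{3}$$
*Moreover, $\pm F_k\preceq J$, $s\le H$, $K^\circ\preceq CJ$ and $\pm\hat K\preceq CJ$. For $0<\varepsilon\le1$,*
$$\pm(\hat K-K^\circ)\preceq\varepsilon K^\circ+C\varepsilon^{-1}R^+.\tag{4}$$

*Proof.* Eliminating the intercept from the ridge normal equations shows that the slope for a response $y$ is
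$$J^{-1}\big\{\overline{(X-\hat\mu)y}+\theta\hat\mu\bar y\big\}.$$
Apply this to $y=\delta_h$ and to the coordinates of $\delta_h(X-\hat\mu)$. The results are $J\tilde T=F_{H+1}+N_{H+1}$ and $J\tilde{\mathcal B}_h=F_h+N_h$, which prove (3).

Since $|\delta_{ih}-\hat p_h|\le1$, we have $\pm\hat{\mathcal B}_h\preceq\hat\Sigma$. Also, $(v^\top\hat A_h)^2\le\overline{\delta_h\{v^\top(X-\hat\mu)\}^2}$. Summing over $h$ gives $T\preceq\hat\Sigma$. As $T$ has rank at most $H$, it follows that $s\le H$, $K^\circ\preceq CJ$ and $R^+\preceq J$.

The inequalities $\theta\hat\mu^\top J^{-1}\hat\mu\le1$ and $RJ^{-1}R\preceq R$ yield
$$\|J^{-1/2}N_kv\|\le2|v|_{R^+},\qquad|\operatorname{tr}(J^{-1}N_{H+1})|\le\sqrt{\theta s}.$$
By (3), $|v^\top(\hat K-K^\circ)v|\le C|v|_{K^\circ}|v|_{R^+}$. This proves (4), and hence $\pm\hat K\preceq CJ$. □

**Standardized coordinates.** From now on we replace each of these matrices $F$ by $L^\top FL$ and keep its name. We do the same for $\hat\Sigma,D_n,S_n,K^\star$, and we multiply $\hat A_h$ and $\hat\mu$ by $L^\top$. Lemma 6 and $\Delta_n^S$ are unchanged.

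Centered moments become those of $Z$, and $\hat\mu$ becomes $L^\top\mu+\bar Z$. The identity in each ridge term becomes the bounded matrix $L^\top L$. The target is the span of $U=(I_d,0)^\top$. Subscripts 1 and 2 denote signal and nuisance blocks.

Since $\bar Z\bar Z^\top\preceq\overline{ZZ^\top}$, we have
$$J_t\preceq C\big\{\operatorname{diag}(\overline{\xi\xi^\top},G_t/t)+t^{-1}I\big\}.\tag{5}$$
In particular, $E\operatorname{tr}J_t\le Cp$ and $E\operatorname{tr}J_{t,11}\le C$.

### A.3 The signal columns of the kernel

This subsection assumes only (A1)–(A3). Define
$$z_t=t^{-1/2}+\|\bar\eta\|+\|\hat\Sigma_{21}\|_{\mathrm F}+\sum_h\big(\|\hat A_{h,2}\|+\|\hat{\mathcal B}_{h,21}\|_{\mathrm F}\big).$$

**Lemma 7.** *We have $Ez_t^2\le Cp/t$ and $\|\langle R^+\rangle\|\to_p0$. There is a constant $C_0\ge1$ such that, with $t_1=\lceil C_0p+\log n\rceil$, the event*
$$\mathcal E_n=\big\{\hat\Sigma_t\succeq cI,\ \ \overline{\|\xi\|^2}\le2d,\ \ z_t\le t\ \text{ for all }t\ge t_1\big\}$$
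*has probability tending to one.*

*Proof.* The cross blocks satisfy
$$\begin{gathered}\hat\Sigma_{21}=\overline{\eta(\xi-\bar\xi)^\top},\qquad\hat A_{h,2}=\overline{\eta(\delta_h-\hat p_h)},\\ \hat{\mathcal B}_{h,21}=\overline{\eta\{(\delta_h-\hat p_h)(\xi-\bar\xi)-\hat A_{h,1}\}^\top}.\end{gathered}\tag{6}$$
Each has the form $t^{-1}\sum\eta_if_i^\top$, where the $f_i$ depend only on the signals and responses and $E\overline{\|f\|^2}\le C$. Its conditional mean squared Frobenius norm is $(m/t)\overline{\|f\|^2}$. The same holds for $\bar\eta$, so $Ez_t^2\le Cp/t$.

Next,
$$\|R_t^+\|\le Ct^{-1}\big(1+\overline{\|\xi\|^2}+z_t^2\big).\tag{7}$$
The expectation is at most $C(t^{-1}+pt^{-2})$, whose time average is $O\{(\log n+p)/n\}=o(1)$.

For the eigenvalue bound we use the small-ball argument of [7]. For unit $u$ and real $b$, the variable $(u^\top Z-b)^2/(1+b^2)$ has mean one and is at most $1+(u^\top Z)^2$. Uniform integrability therefore gives a constant $c_0>0$ with
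$$\mathbb P\{(u^\top Z-b)^2\ge1/2\}\ge c_0\qquad\text{for all }u,b,n.$$
These events are unions of two half-spaces, so they form a class of VC dimension at most $Cp$. The expected maximal deviation of their empirical frequencies is at most $C\sqrt{p/t}$ [17, Theorem 8.3.23]. By the bounded differences inequality, for $t\ge C_0p$ all frequencies are at least $c_0/2$, except with probability $e^{-ct}$. On that event,
$$u^\top\hat\Sigma u=\min_b\overline{(u^\top Z-b)^2}\ge c_0/4.$$
Now take a union bound over $t\ge t_1$, noting that $t_1\to\infty$.

The second requirement in $\mathcal E_n$ follows from the strong law. The third follows from $\sum_{t\ge t_1}\mathbb P(z_t>t)\le Cp/t_1^2\to0$. □

**Lemma 8.** *There are matrices $\Lambda_t\in\mathbb R^{d\times d}$ and $\Upsilon_t\in\mathbb R^{p\times d}$ such that*
$$\hat K_tU=U\Lambda_t+J_t^{1/2}\Upsilon_t.\tag{8}$$
*For $t<t_1$, $\Lambda_t=0$ and $E\|\Upsilon_t\|_{\mathrm F}^2\le C$. For $t\ge t_1$, $\|\Upsilon_t\|_{\mathrm F}\le Cz_t$ on $\mathcal E_n$, and $\sup_{t\ge t_1}\|\Lambda_t-\Lambda\|\to_p0$. Consequently,*
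$$D_{n,11}\to_p\Lambda,\qquad\|D_{n,21}\|=o_p(1)\|\langle J\rangle\|^{1/2}.\tag{9}$$

*Proof.* For $t<t_1$, take $\Upsilon_t=J^{-1/2}\hat KU$. Lemma 6 gives $\|\Upsilon_t\|_{\mathrm F}^2\le C\operatorname{tr}J_{11}$.

For $t\ge t_1$, put $\Phi_k=J_{11}^{-1}F_{k,11}$ and $s_1=\operatorname{tr}(J_{11}^{-1}T_{11})$. Set
$$\Lambda_t=2\sum_kF_{k,11}\Phi_k+2s_1T_{11},$$
and define $\Upsilon_t$ by (8). Work on $\mathcal E_n$. There $\|R_{11}\|\le C/t$, so the strong law for $(\xi,Y)$ gives the uniform convergence of $\Lambda_t$. The matrices $J^{-1}$, $J_{11}$ and $\Phi_k$ are bounded. By (7), $\|R^+\|\le Cz_t$. Hence $\|J_{21}\|_{\mathrm F}+\|F_{k,21}\|_{\mathrm F}\le Cz_t$.

The matrix $V_k=F_kU-JU\Phi_k$ has zero signal block and nuisance block $F_{k,21}-J_{21}\Phi_k$. Therefore
$$F_kJ^{-1}F_kU=F_kU\Phi_k+F_kJ^{-1}V_k,\qquad\|V_k\|_{\mathrm F}\le Cz_t.\tag{10}$$
The first term differs from $UF_{k,11}\Phi_k$ by $O(z_t)$. Since $\|J^{-1/2}F_kJ^{-1/2}\|\le1$, the second term satisfies $\|J^{-1/2}F_kJ^{-1}V_k\|_{\mathrm F}\le Cz_t$.

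Similarly, $y_h=\hat A_h-JUJ_{11}^{-1}\hat A_{h,1}$ has zero signal block and norm $O(z_t)$. Thus
$$0\le s-s_1=\sum_hy_h^\top J^{-1}y_h\le\min(H,Cz_t^2)\le Cz_t.$$
It follows that $sTU=s_1UT_{11}+O(z_t)$. Finally, $\|N_k\|\le C\|R^+\|$ and $N_{H+1}$ has rank at most one, so (3) gives
$$\|J^{-1/2}(\hat K-K^\circ)J^{-1/2}\|\le C\|R^+\|\le C(1+z_t^2)/t\le Cz_t.\tag{11}$$
Because $J^{-1/2}$ and $J^{1/2}U$ are bounded, these estimates prove $\|\Upsilon_t\|_{\mathrm F}\le Cz_t$.

Lemma 7 now gives
$$\langle\|\Upsilon\|_{\mathrm F}^2\rangle=O_p\big[t_1/n+(p/n)\{1+\log(n/p)\}\big]=o_p(1).$$
By Cauchy–Schwarz over time, for every $v$,
$$\|v^\top\langle J^{1/2}\Upsilon\rangle\|\le|v|_{\langle J\rangle}\langle\|\Upsilon\|_{\mathrm F}^2\rangle^{1/2}.\tag{12}$$
Since $\langle\Lambda_t\rangle\to_p\Lambda$ and $\langle J_{11}\rangle=O_p(1)$, this proves (9). □

### A.4 The necessary and sufficient condition

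Write $W_i=\eta_i\eta_i^\top-I_m$. We also use the half-sample condition
$$\Big\|\frac1n\sum_{i\le\lceil n/2\rceil}w_iW_i\Big\|\to_p0.\tag{13}$$

**Lemma 9.** *Under (A1)–(A3), either $(\mathrm C_a)$ or (13) implies*
$$\max_h\max_{t\le n}\Big\|\frac1n\sum_{i\le t}(\delta_{ih}\eta_i\eta_i^\top-p_hI_m)\Big\|\to_p0,\tag{14}$$
*and hence $e_n\to_p0$. Moreover, (13) implies $(\mathrm C_a)$. For $a>0$, conditions $(\mathrm C_a)$ and $(\mathrm C_1)$ are equivalent.*

*Proof.* Primes denote an independent copy of the data, and $\sigma_i$ are independent uniform signs. Matrix limits are in operator norm and in probability.

Under either hypothesis, the corresponding weighted sum of $W_i-W_i'$ is $o_p(n)$. Since $w_i\ge1/2$ on the first half of the sample, contraction gives $\sum_{i\le k}(W_i-W_i')=o_p(n)$ for $k=\lceil n/2\rceil$ and for $k=\lfloor n/2\rfloor$. The summands are i.i.d. and symmetric, so $\sum_{i\le n}\sigma_i(W_i-W_i')=o_p(n)$.

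Let $A=n^{-1}\sum\sigma_iW_i$ and $A'=n^{-1}\sum\sigma_iW_i'$. Choose a unit vector $u$, as a function of $A$, with $|u^\top Au|=\|A\|$. Then
$$\|A\|\le\|A-A'\|+|u^\top A'u|.$$
Conditionally on the signs and the unprimed data, the weak law applies to the last term. Thus $A\to0$. As $\sum\sigma_i=o_p(n)$, we obtain $\sum\sigma_i\eta_i\eta_i^\top=o_p(n)$.

Contraction, conditionally on the data, gives $\sum\sigma_i\delta_{ih}\eta_i\eta_i^\top=o_p(n)$. By symmetry and Lévy's inequality,
$$\max_{t\le n}\Big\|\sum_{i\le t}(\delta_{ih}\eta_i\eta_i^\top-\delta_{ih}'\eta_i'\eta_i'^\top)\Big\|=o_p(n).$$
Choose a time and a unit vector attaining the maximum in (14) from the unprimed data. The weak law for the primed data then proves (14), as in the preceding paragraph. Summing over $h$ gives $e_n\to_p0$.

On any interval of indices where the monotone weights are bounded, summation by parts gives $\|n^{-1}\sum w_iW_i\|\le Ce_n$. This covers $i>\lceil n/2\rceil$ for every $a$, and all $i$ when $a>0$. The remaining assertions follow. □

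**Proof of Theorem 2.** The final assertion is part of Lemma 9.

*(i) implies (ii).* Fix $\varepsilon>0$. The sums $\sum_{i\le t}\delta_{ih}\eta_i(1,\xi_i^\top)$ are martingales. By Doob's inequality, their maximal Frobenius norm is $O_p(\sqrt{pn})$. Combine this with (14), the strong law for the signal, (6) and (7). With $\beta_{H+1}=\tau$, we obtain, uniformly over $\varepsilon n\le t\le n$,
$$J_t\to_pI,\qquad F_{t,k}\to_p\operatorname{diag}(\beta_k,0),\qquad K_t^\circ,\hat K_t\to_pK^\star,\qquad z_t=O_p(\sqrt{p/n}).\tag{15}$$
Likewise $S_n\to_pI$. For $a>0$, taking $\varepsilon<a$ gives $D_n\to_pK^\star$.

For $a=0$, subtract the times $t\ge\varepsilon n$ from $(\mathrm C_0)$. This gives $\|n^{-1}\sum_{t<\varepsilon n}G_t/t\|=\varepsilon+o_p(1)$. By (5),
$$\Big\|\frac1n\sum_{t<\varepsilon n}J_t\Big\|\le C\varepsilon+o_p(1).\tag{16}$$
Since $\pm\hat K_t\preceq CJ_t$, letting $\varepsilon\downarrow0$ again gives $D_n\to_pK^\star$. The Davis–Kahan theorem, with gap $\lambda_{\min}(\Lambda)$, yields $\Delta_n\to_p0$.

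*(ii) implies (iii).* The matrix $S_n$ has bounded condition number with probability tending to one.

*(iii) implies (i).* Take $d=1$ and $X=(\xi,\eta^\top)^\top$, where $\xi\sim N(0,1)$ is independent of $\eta\sim\Pi_n$. For fixed $0<\gamma<1$, let
$$\mathbb P(Y\in I_1\mid X)=\{1+\gamma\operatorname{sign}(\xi)\}/2,$$
and divide the remaining probability equally among the other slices. Let $Y$ take one value in each slice. This sequence is admissible. It has $\beta_h=0$ and $0<\Lambda\le4\gamma^4$. The variables $\sigma_i=2\delta_{i1}-1$ are independent uniform signs, independent of the nuisance data.

*Step 1: the leading eigenvalue is small.* By (4) and Lemma 7, there is $r=o_p(1)$, $r\ge0$, such that on $\mathcal E_n$,
$$D_n+rS_n\succeq\tfrac12\langle K^\circ\rangle\succeq0.$$
Let $(\hat\lambda,b)$ be the leading generalized eigenpair of $(D_n,S_n)$. Cauchy–Schwarz for the form $D_n+rS_n$ gives
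$$(\hat\lambda+r)^2(U^\top S_nb)^2\le(D_{n,11}+rS_{n,11})(\hat\lambda+r)\,b^\top S_nb.$$
Hence $(\hat\lambda+r)\{1-(\Delta_n^S)^2\}\le D_{n,11}/S_{n,11}+r$. By (iii) and (9), $\hat\lambda+r\le\Lambda+o_p(1)$. Thus
$$\tfrac12\langle K^\circ\rangle\preceq\{\Lambda+o_p(1)\}S_n.$$

At every time, $(v^\top\hat{\mathcal B}_1v)^2\le\frac12|v|_{K^\circ}^2|v|_J^2$. Let $v$ range over unit nuisance vectors. Cauchy–Schwarz over time gives
$$\chi_n:=\sup_v\frac{(v^\top\langle\hat{\mathcal B}_1\rangle v)^2}{|v|_{\langle J\rangle}^2|v|_{S_n}^2}\le\Lambda+o_p(1).$$
The variable $\chi_n$ is a function of $(\eta_i,\sigma_i)_{i\le n}$, so its law does not depend on $\gamma$. Since $\gamma$ can be arbitrarily small, $\chi_n\to_p0$.

*Step 2: centering is negligible.* Put $x_i=v^\top\eta_i$ and $q(v)=n^{-1}\sum w_ix_i^2$. Then
$$2v^\top\hat{\mathcal B}_1v=\overline{\sigma x^2}-\bar\sigma\,\overline{x^2}-2\bar x\,\overline{(\sigma-\bar\sigma)x}.\tag{17}$$
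All $o_p(1)$ terms in this step are uniform in $v$. With $M=\sqrt{n/p}\to\infty$,
$$\langle|\bar\sigma|\,\overline{x^2}\rangle\le q(v)\sup_{t\ge M}|\bar\sigma_t|+\frac1n\sum_{t<M}\frac{\operatorname{tr}G_t}t=o_p(1)\{1+q(v)\}.$$

The times $t\ge p$ contribute $o_p(1)$ to $\langle\bar x^2\rangle$, because $\bar x^2\le\|\bar\eta\|^2$ and $E\|\bar\eta\|^2\le p/t$. For large $n$, earlier times occur only if $a=0$. By Hardy's inequality they contribute at most $4q(v)/w_p$, and $w_p\ge\log(n/p)\to\infty$. The last term of (17) therefore has absolute time average at most
$$2\langle\bar x^2\rangle^{1/2}q(v)^{1/2}=o_p(1)\{1+q(v)\}.$$

We also have $|v|^2_{\langle J\rangle}\le q(v)+o_p(1)$ and $|v|_{S_n}^2\le n^{-1}\sum x_i^2+o(1)$. Step 1 now gives, uniformly in $v$,
$$\Big|\frac1n\sum_iw_i\sigma_ix_i^2\Big|\le o_p(1)\Big\{1+q(v)+\frac1n\sum_ix_i^2\Big\}.\tag{18}$$

*Step 3: choose $v$ from part of the sample.* Fix a sign, and let $\mathcal I$ contain the indices $i\le\lceil n/2\rceil$ at which $\sigma_i$ has that sign. Put $A=n^{-1}\sum_{i\in\mathcal I}w_iW_i$, and choose a unit $v$ with $|v^\top Av|=\|A\|$.

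Condition on all signs and on $(\eta_i)_{i\in\mathcal I}$. The weak law applies to the remaining observations. Also $n^{-1}\sum w_i\sigma_i\to_p0$ by (2). The left side of (18) is therefore $\|A\|+o_p(1)$, while
$$q(v)\le\|A\|+1+o_p(1),\qquad\frac1n\sum_ix_i^2\le2q(v)+1+o_p(1).$$
Hence $\|A\|\le o_p(1)(1+\|A\|)$, so $\|A\|\to_p0$. Adding the results for the two signs gives (13). Lemma 9 gives $(\mathrm C_a)$. □

### A.5 The first-order expansion

**Proof of Theorem 3.** Put $r_n=\sqrt{p/n}$.

*Step 1: late times.* Fix $\varepsilon>0$. By (15), uniformly over $\varepsilon n\le t\le n$, we have $\Phi_k\to_p\beta_k$ and $s\to_p\operatorname{tr}\tau$. The nuisance rows of $F_k$ tend to zero in operator norm. Taking nuisance rows in (10) and using (11) therefore gives
$$\hat K_{t,21}=2\sum_h\hat{\mathcal B}_{h,21}\beta_h+2T_{21}\{\tau+\operatorname{tr}(\tau)I_d\}+o_p(r_n).$$

Insert (6) and $T_{21}=\sum_h\hat A_{h,2}\hat A_{h,1}^\top$. The means $\overline{\delta_h\eta(1,\xi^\top)}$ are uniformly $O_p(r_n)$. We may thus replace $\hat p_h,\bar\xi,\hat A_{h,1}$ by $p_h,0,\alpha_h$ at a cost of $o_p(r_n)$. Uniformly over these times,
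$$\hat K_{t,21}=\frac1t\sum_{i\le t}\eta_i\varphi_i^\top+o_p(r_n).\tag{19}$$

*Step 2: early times.* This step is needed only for $a=0$. We bound $n^{-1}\sum_{t<\varepsilon n}\hat K_{t,21}$ on $\mathcal E_n$ in three ranges.

For $t<t_1$, apply (12) to these times alone. Their contribution is
$$\Big\|\frac1n\sum_{t<t_1}J_t\Big\|^{1/2}O_p\big(\sqrt{t_1/n}\big).$$
If $p\ge\log n$, then $t_1\le Cp$, and (16) makes this $o_p(r_n)$. If $p<\log n$, bounding the norm by the trace makes it $O_p(\sqrt p\,t_1/n)=o_p(r_n)$.

For $t\ge t_1$, Lemma 8 gives $\|\hat K_{t,21}\|_{\mathrm F}\le C\|J_t\|^{1/2}z_t$. This bound has expectation at most $Cp/\sqrt t$, since $E\operatorname{tr}J_t\le Cp$. The times $t_1\le t<\varepsilon n/p$ are thus controlled by a variable of mean at most $C\sqrt\varepsilon\,r_n$.

For $\max(t_1,\varepsilon n/p)\le t<\varepsilon n$, (5) gives $\|J_t\|\le C(1+ne_n/t)$. These times contribute at most
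$$\frac Cn\sum_tz_t+C\sqrt{\frac{e_n}n}\sum_t\frac{z_t}{\sqrt t}.$$
The first term has mean at most $C\sqrt\varepsilon\,r_n$. The sum in the second term has mean at most $C\sqrt p\sum_tt^{-1}\le C\sqrt p\,\ell_n$. That term is therefore $\sqrt{e_n}\,\ell_nO_p(r_n)=o_p(r_n)$.

Over $t<\varepsilon n$, the linear term in (19) also contributes at most $C\sqrt\varepsilon\,r_n$ in expected norm. Apply Markov's inequality, let $n\to\infty$, and then let $\varepsilon\downarrow0$. For every $a$ we conclude that
$$D_{n,21}=\frac1n\sum_iw_i\eta_i\varphi_i^\top+o_p(r_n).\tag{20}$$

*Step 3: the eigenvector equation.* By Theorem 2, $\Theta_n\to_p0$. For some $d\times d$ matrix $\hat\Lambda$,
$$D_n\binom{I_d}{\Theta_n}=S_n\binom{I_d}{\Theta_n}\hat\Lambda.$$
The first block row gives $\hat\Lambda\to_p\Lambda$. In the second, $D_{n,22}\to_p0$ and $S_{n,22}\to_pI$. Moreover,
$$S_{n,21}=\frac1n\sum_i\eta_i\xi_i^\top+o_p(r_n)=O_p(r_n).$$
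Hence
$$\|\Theta_n\Lambda-D_{n,21}+S_{n,21}\Lambda\|_{\mathrm F}=o_p(1)(\|\Theta_n\|_{\mathrm F}+r_n).$$
By (2) and (20), $D_{n,21}=O_p(r_n)$. It follows that $\|\Theta_n\|_{\mathrm F}=O_p(r_n)$, and then that (1) holds. Since $L$ is well conditioned, $\Delta_n\le C\|\Theta_n\|$.

*Step 4: the constant.* Put $g_i=w_i\psi_i+(w_i-1)\xi_i$. The definition of $\varphi$ gives
$$E(\varphi\xi^\top)=2\sum_h\beta_h^2+2\{\tau+\operatorname{tr}(\tau)I_d\}\tau=\Lambda.$$
Thus $E(\psi\xi^\top)=0$. By (2),
$$\frac1n\sum_iE(g_ig_i^\top)=\frac1n\sum_i\{w_i^2\Omega+(w_i-1)^2I_d\}\to\Gamma_a.\tag{21}$$

By (1),
$$\frac nm\Theta_n^\top\Theta_n=\frac1n\sum_i\frac{\|\eta_i\|^2}mg_ig_i^\top+\frac1{nm}\sum_{i\ne j}(\eta_i^\top\eta_j)g_ig_j^\top+o_p(1).$$
Given the signals and responses, the variables $\eta_i^\top\eta_j$, $i<j$, are centered and uncorrelated, with variance $m$. The second term therefore has mean squared norm $O(1/m)$.

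For the first term, put $\varrho=\|\eta\|^2/m$ and $f=\|\psi\|^2+\|\xi\|^2$. As an average of uniformly integrable variables, $\varrho$ is uniformly integrable. Since $E(\varrho\mid\xi,Y)=1$,
$$E(\varrho f;\varrho f>M)\le E(f;f>M')+M'E(\varrho;\varrho>M/M').$$
So $\varrho f$ is uniformly integrable too. Expand $g_ig_i^\top$ and apply the weak law. By (21), the first term tends to $\Gamma_a$. This proves the last assertion when $p\to\infty$. □

**Proof of Theorem 1.** Let $\bar\zeta_t$ collect the sample means of $\delta_h$, $\delta_hX$ and $\delta_hXX^\top$, and let $\zeta$ be its expectation. By (3), $\hat K_t$ is a smooth function of $(\bar\zeta_t,1/t)$ near $(\zeta,0)$, where its value is $K^\star$. The strong law and Cesàro averaging give the almost sure limits in (i).

After an almost surely finite time,
$$\|\hat K_t-K^\star\|\le C(\|\bar\zeta_t-\zeta\|+t^{-1}).$$
With four moments, the right side has expectation at most $Ct^{-1/2}$, and its time average has expectation $O(n^{-1/2})$. The finitely many earlier kernels contribute $O(1/n)$ almost surely. This proves (i).

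Under (A2), the almost sure limits and the gap $\lambda_{\min}(\Lambda)>0$ give $\Delta_n\to0$ almost surely. For a fixed distribution, the strong law gives $(\mathrm C_a)$ and $e_n\to0$, and $\ell_n$ is bounded. Theorem 3 therefore applies.

The summands in (1) have norm at most $(1+w_i)\|\eta_i\|(\|\psi_i\|+\|\xi_i\|)$, and
$$E\{\|\eta\|^2(\|\psi\|+\|\xi\|)^2\}=mE(\|\psi\|+\|\xi\|)^2<\infty.$$
Together with (2) and $\max_iw_i=o(\sqrt n)$, this verifies Lindeberg's condition. By (21), the limiting covariance is $\Gamma_a\otimes I_m$. □

### A.6 Sample size and the sharp threshold

**Proof of Corollary 4.** (i) Take $v=\eta_1/\|\eta_1\|$, or any fixed unit vector if $\eta_1=0$. The weak law, conditionally on $\eta_1$, gives
$$v^\top\langle G_t/t\rangle v=w_1\|\eta_1\|^2/n+1+o_p(1).$$
For $a=0$ we have $w_1\ge\log n$. The variable $\|\eta_1\|^2/m$ is uniformly integrable with mean one, so it exceeds $1/2$ with probability bounded away from zero. Thus $(\mathrm C_0)$ forces $m\log n=o(n)$, and hence $p\log p=o(n)$.

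(ii) Under (SR), Theorem 1.1 of [16] gives constants $C_1,c_1>0$ such that
$$E\|G_t/t-I_m\|\le C_1(m/t)^{c_1}\qquad\text{for }t\ge t_2:=\lceil C_1m\rceil.$$
This proves $(\mathrm C_1)$, and hence $(\mathrm C_a)$ for $a>0$. Doob's inequality for the submartingale $\|G_t-tI_m\|$ gives
$$\mathbb P(\ell_n^2e_n>x)\le Cx^{-1}\{1+\log(n/p)\}^2(p/n)^{c_1}\to0.$$

For $t<t_2$, we have $E\|G_t\|\le E\|G_{t_2}\|\le Cp$. For $a=0$, summing over time therefore gives, for some $c>0$,
$$E\|\langle G_t/t\rangle-I_m\|\le C\{p\log p/n+(p/n)^c\}.$$
Hence $p\log p=o(n)$ implies $(\mathrm C_0)$. Part (i) gives the converse. □

**Proof of Theorem 5.** Here $\log n/\log p\to1$. Corollary 4 gives $(\mathrm C_1)$. Thus (14) and (15) hold, and $S_n\to_pI$.

The Gaussian singular value bound [3, Theorem II.13] states that
$$\mathbb P(\|G_t\|^{1/2}>\sqrt m+\sqrt t+x)\le e^{-x^2/2}.$$
Take $x=\sqrt t+m^{1/4}$ and a union bound over $t$. For $0<\varepsilon\le1$, this gives
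$$\frac1n\sum_{t\le\varepsilon n}\frac{\|G_t\|}t\le\frac1\omega+4\varepsilon+o_p(1).\tag{22}$$
By (5), $\|\langle J\rangle\|=O_p(1)$. Equations (4) and (9), with Lemma 7, now yield
$$S_n^{-1/2}D_nS_n^{-1/2}=\operatorname{diag}(\Lambda,\langle K^\circ_{22}\rangle)+o_p(1).\tag{23}$$
We show that the largest $d$ eigenvalues of $\langle K_{22}^\circ\rangle$ all tend to $2\kappa/\omega$.

*Upper bound.* Let $\mathbf Z$ have rows $(Z_i-\bar Z)^\top/\sqrt t$, and let $Q_h=\operatorname{diag}(\delta_{ih}-\hat p_h)_{i\le t}$. Then $\hat{\mathcal B}_h=\mathbf Z^\top Q_h\mathbf Z$ and $\mathbf ZJ^{-1}\mathbf Z^\top\preceq I$. Therefore
$$\sum_h\hat{\mathcal B}_hJ^{-1}\hat{\mathcal B}_h\preceq\mathbf Z^\top\Big(\sum_hQ_h^2\Big)\mathbf Z\preceq\hat\kappa_t\hat\Sigma,$$
where $\hat\kappa_t=1-2\min_h\hat p_h+\sum_h\hat p_h^2$ is at most 2 and tends to $\kappa$ almost surely as $t\to\infty$. It follows that
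$$K_{t,22}^\circ\preceq2\hat\kappa_tG_t/t+CT_{t,22}.$$

For a unit nuisance vector $v$, we have $v^\top T_tv\le C(t^{-1}\sum_{i\le t}|v^\top\eta_i|)^2$. Hardy's inequality gives
$$\Big\|\frac1n\sum_{t\le\varepsilon n}T_{t,22}\Big\|\le\frac Cn\|G_{\lfloor\varepsilon n\rfloor}\|\le C\varepsilon+o_p(1).$$
Any fixed number of initial times contributes $o_p(1)$, so $\hat\kappa_t$ may be replaced by $\kappa$. The times $t\ge\varepsilon n$ contribute $o_p(1)$ by (15). Using (22) and letting $\varepsilon\downarrow0$ gives
$$\|\langle K_{22}^\circ\rangle\|\le2\kappa/\omega+o_p(1).$$

*Lower bound.* Let $h_\star$ minimize $p_h$. Let $\mathcal V$ be the span of the nuisance vectors of the first $d$ observations in slice $h_\star$. Their arrival times are $O_p(1)$, and their Gram matrix is $m\{I_d+o_p(1)\}$. Given these vectors and the responses, the other nuisance vectors have independent $N(0,I_d)$ projections onto $\mathcal V$. The running means of the squared norms of those projections are $O_p(1)$, uniformly in time.

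Put $x_i=v^\top\eta_i$. Uniformly over unit $v\in\mathcal V$ and $\log p\le t\le p/\log p$, it follows that
$$\overline{\delta_hx^2}=\frac pt\{\mathbf 1(h=h_\star)+o_p(1)\},\qquad\bar x^2=O_p(1+p/t^2)=o_p(p/t).$$
Since $|v|_R^2\le C(1+\bar x^2)/t$, we obtain
$$|v|_J^2=\frac pt\{1+o_p(1)\},\qquad v^\top\hat{\mathcal B}_hv=\frac pt\{\mathbf 1(h=h_\star)-p_h+o_p(1)\}.$$
Consequently,
$$v^\top K_t^\circ v\ge2\sum_h\frac{(v^\top\hat{\mathcal B}_hv)^2}{|v|_J^2}=\{2\kappa+o_p(1)\}\frac pt.$$
The sum of $1/t$ over this range is $(1+o(1))\log p$, and $K_t^\circ\succeq0$ at all other times. Thus $v^\top\langle K^\circ\rangle v\ge2\kappa/\omega-o_p(1)$, uniformly on the unit sphere of $\mathcal V$. The Courant–Fischer formula gives the lower bound for the $d$th eigenvalue.

*Conclusion.* If $\omega>\omega_\star$, the nuisance spectrum in (23) lies below $\lambda_{\min}(\Lambda)$ by a fixed gap, with probability tending to one. The Davis–Kahan theorem gives consistency.

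If $\omega<\omega_\star$, the leading $d$ eigenvalues in (23) exceed $\lambda_{\min}(\Lambda)$ by a fixed gap, with probability tending to one. Let $u$ be a unit eigenvector of $\Lambda$ for $\lambda_{\min}(\Lambda)$. Then
$$\{S_n^{-1/2}D_nS_n^{-1/2}-\lambda_{\min}(\Lambda)I\}Uu=o_p(1).$$
The projection of $Uu$ onto the leading eigenspace is therefore $o_p(1)$. Since $S_n\to_pI$, we obtain $\Delta_n^S\to_p1$. Comparability of the two distances gives the assertion for $\Delta_n$. □
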